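# Symmetry and Nonlinear Unobservability: A Direct Proof without Koopman Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesbahi, Bu and Mesbahi state that a nonlinear system is unobservable if a nontrivial permutation commutes with its vector field and preserves its measurement, provided that the state and the measurement have Koopman eigenfunction expansions. We prove this in a few lines, without the expansions. The argument is the classical one that symmetries carry solutions to solutions; it is much simpler than their proof, but the idea is not new. We also give a short proof of their eigenfunction characterization of symmetric dynamics, whose converse direction assumes an expansion of the state. Two intermediate claims in the original derivation are shown to be false, and are corrected in the case of finite expansions.

*Key words:* Nonlinear observability; Discrete symmetry; Koopman eigenfunctions

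## 1 Introduction

A state can be recovered from measurements only if no other state produces the same record. Observability is the requirement that this hold for every state. For linear systems it is decided by the rank of a matrix. For nonlinear systems, the rank test of Hermann and Krener [2] gives local information, and it need not detect two distant states with a common output.

Symmetry is a familiar source of such pairs. For linear networks, its effect on observability and controllability has been studied through group representations [3] and graph automorphisms [4, 5]. For nonlinear systems, Letellier and Aguirre [6] examined its influence on reconstruction from time series, and Martinelli [7] treated continuous symmetries. Whalen et al. [8] found that reflections and rotations of small neuronal networks affect observability differently.

Mesbahi, Bu and Mesbahi [1] approached the subject through the Koopman operator. Their main theorem [1, Theorem 3] states that a permutation symmetry shared by the dynamics and the measurement makes the system unobservable, assuming eigenfunction expansions of the state and the measurement. Their proof lifts the system to an infinite-dimensional linear one and imports a spectral test for approximate observability. It then lifts the symmetry, seeks a repeated eigenvalue at which the test fails, and transfers the failure back. They mention a shorter algebraic route for involutions, and describe the theorem as harder to prove without the expansions.

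We prove the theorem for permutations of every order, with no expansions and no auxiliary results (Theorem 3). The proof applies the permutation to a trajectory and differentiates once.

This way of producing indistinguishable states is folklore. An explicit account is given by Kolar, Rams and Schöberl [9, Theorem 2] for one-parameter symmetry groups of partial differential equations. Their theorem requires an infinitesimal generator, so it does not cover permutations, but the principle is the same. Our simplification is relative to [1], which contains the only written proof of this particular theorem that we know. We do not claim to have found anything simpler than the folklore principle itself.

Avoiding the lifting also matters for correctness. The proof in [1] uses the claims that symmetry forces a repeated eigenvalue in the Koopman set, and that failure of the lifted rank test forces unobservability. We give a counterexample to each, and prove substitutes for finite Koopman sets.

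Definitions are collected in §2. In §3 we relate the lifted rank test to observability. Symmetry is treated in §4; the main proof is in §4.1 and needs only §2.1 and Definition 2. Examples appear in §5 and closing comments in §6. Statements of [1] are cited by their numbers in the arXiv version.

## 2 Preliminaries

### 2.1 Observability

Consider the system

$$
\dot x=f(x),\qquad y=h(x), \tag{1}
$$

on a nonempty open set $\mathcal M\subseteq\mathbb R^n$, that is, an $n$-dimensional submanifold of $\mathbb R^n$. The maps $f:\mathcal M\to\mathbb R^n$ and $h:\mathcal M\to\mathbb R^q$ are smooth. As in [1], the unique solution $\Phi_t(x_0)$ starting at $x_0$ is taken to exist for all $t\ge0$.

**Definition 1.** Two states $x,x'\in\mathcal M$ are *indistinguishable* if $h(\Phi_t(x))=h(\Phi_t(x'))$ for all $t>0$. The system is *observable* if no two distinct states are indistinguishable, and *unobservable* otherwise. It is *locally weakly observable* if each state has a neighborhood containing no other state indistinguishable from it.

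These are the notions of [1, Definition 1].

### 2.2 Koopman Operator

The Koopman operator sends a function $\phi$ on $\mathcal M$ to $\phi\circ\Phi_t$. An *eigenfunction* with eigenvalue $\lambda\in\mathbb C$ is a nonzero $C^1$ function $\psi:\mathcal M\to\mathbb C$ with $D\psi(x)f(x)=\lambda\psi(x)$. Equivalently,

$$
\psi(\Phi_t(x))=e^{\lambda t}\psi(x)\qquad(x\in\mathcal M,\ t\ge0). \tag{2}
$$

The standing hypothesis of [1] is that there is a finite or countable family $\Psi=\{\psi_j\}$ of linearly independent eigenfunctions, with eigenvalues $\lambda_j$, such that at each point of $\mathcal M$

$$
x=\sum_j\psi_j(x)\,v_j, \tag{3}
$$

$$
h(x)=\sum_j\psi_j(x)\,c_j. \tag{4}
$$

Here $v_j\in\mathbb C^n\setminus\{0\}$ and $c_j\in\mathbb C^q$. The family $\Psi$ is called a *Koopman set*, and the $v_j$ are its *modes*. We assume (3) or (4) only where we say so.

## 3 Observability Measures

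Let $\Psi$ be finite. For each of its eigenvalues $\lambda$, let $r_\lambda$ be the number of indices $j$ with $\lambda_j=\lambda$. Stack the corresponding $\psi_j$ into a column $\psi^\lambda$, and let $C_\lambda$ be the $q\times r_\lambda$ matrix whose columns are the corresponding $c_j$.

**Theorem 1.** *Suppose that (3) and (4) hold with $\Psi$ finite. Then $x$ and $x'$ are indistinguishable if and only if*

$$
C_\lambda\big(\psi^\lambda(x)-\psi^\lambda(x')\big)=0\quad\text{for every }\lambda. \tag{5}
$$

*In particular, (1) is observable if $\operatorname{rank}C_\lambda=r_\lambda$ for every $\lambda$.*

**Proof.** By (2) and (4),

$$
h(\Phi_t(x))=\sum_\lambda e^{\lambda t}C_\lambda\psi^\lambda(x).
$$

Exponentials with distinct exponents are linearly independent on $(0,\infty)$, which gives the first assertion. If every $C_\lambda$ is injective, (5) gives $\psi_j(x)=\psi_j(x')$ for all $j$. Then $x=x'$ by (3). ∎

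Rank tests in eigenfunction coordinates go back to Surana [10]. The test is not necessary, because (5) involves only differences of actual lifted states, and these may avoid every nonzero vector in the kernel (Example 2). Mohet, Mauroy and Winkin [11, §3] draw the same distinction in a reproducing kernel setting. Theorem 1 is a finite-dimensional counterpart of their Proposition 5.

## 4 Discrete Symmetries and Observability

**Definition 2.** Let $P\ne I$ be a permutation matrix with $P\mathcal M\subseteq\mathcal M$. The system (1) is *state symmetric* with respect to $P$ if

$$
f(Px)=Pf(x)\qquad(x\in\mathcal M). \tag{6}
$$

It is *symmetric* with respect to $P$ if, in addition,

$$
h(Px)=h(x)\qquad(x\in\mathcal M). \tag{7}
$$

Since some power of $P$ is the identity, $P$ maps $\mathcal M$ onto itself.

We first reprove [1, Theorem 2], which concerns the dynamics alone. Its forward direction also appears in Salova et al. [12, Corollary III.1.1].

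**Theorem 2.** *Let $P$ be as in Definition 2. If (6) holds and $\psi$ is an eigenfunction, then $\psi\circ P$ is an eigenfunction with the same eigenvalue. Conversely, if (3) holds and each $\psi_j\circ P$ is an eigenfunction with eigenvalue $\lambda_j$, then (6) holds.*

**Proof.** Under (6),

$$
D(\psi\circ P)(x)f(x)=D\psi(Px)Pf(x)=D\psi(Px)f(Px)=\lambda\psi(Px).
$$

For the converse, apply (2) to $\psi_j\circ P$ and to $\psi_j$:

$$
\psi_j(P\Phi_t(x))=e^{\lambda_jt}\psi_j(Px)=\psi_j(\Phi_t(Px)).
$$

Hence $P\Phi_t(x)=\Phi_t(Px)$ by (3). Differentiating at $t=0$ gives (6). ∎

Here $\Psi$ may be infinite, and no series is differentiated term by term.

### 4.1 Role of Symmetry in the Loss of Observability

The next statement is [1, Theorem 3] with the hypotheses (3) and (4) removed. Its proof uses neither of the preceding theorems.

**Theorem 3.** *Suppose that (1) is symmetric with respect to a permutation matrix $P\neq I$. Then every $x_0\in\mathcal M$ is indistinguishable from $Px_0$, and (1) is unobservable.*

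**Proof.** Let $x(t)$ be the solution starting at $x_0$. By (6) and (7),

$$
\frac{d}{dt}Px(t)=Pf(x(t))=f(Px(t)),\qquad h(Px(t))=h(x(t)).
$$

So $Px(t)$ is the solution starting at $Px_0$, and it has the same output as $x(t)$. Since $\mathcal M$ is open and nonempty, it contains a point $x_0$ with pairwise distinct coordinates. For this point $Px_0\ne x_0$. ∎

**Remark 1.** The proof needs no regularity of $h$, and needs regularity of $f$ only to have unique solutions. These need not exist for all time. Applying the computation to both $P$ and $P^{-1}$, which is a power of $P$, shows that the solutions from $x_0$ and $Px_0$ have the same maximal interval of existence. Their outputs agree on that interval.

Spectral information can now be deduced from the theorem, where [1] used it as a step in the proof.

**Corollary 1.** *Suppose that (1) is symmetric and that (3) and (4) hold with $\Psi$ finite. Then $\operatorname{rank}C_\lambda<r_\lambda$ for some $\lambda$. Consequently, either $\Psi$ has a repeated eigenvalue or some $c_j$ is zero.*

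**Proof.** If every $C_\lambda$ had rank $r_\lambda$, Theorem 1 would contradict Theorem 3. If the rank is deficient at an eigenvalue with $r_\lambda=1$, the single column of $C_\lambda$ is zero. ∎

The second alternative cannot be dropped (Example 1).

Theorem 3 also restricts the placement of sensors. Consider a network whose state consists of blocks of equal size, one for each node, so that node permutations act by permutation matrices. The following is a nonlinear observability version of the symmetry conditions in [4, 5].

**Corollary 2.** *Let $\Gamma$ be a group of node permutations that preserve $\mathcal M$ and satisfy (6). Suppose that $h$ depends only on the states of the nodes in a set $S$. If (1) is observable, then the identity is the only element of $\Gamma$ that fixes every node of $S$.*

**Proof.** Any other such element would satisfy (7), and Theorem 3 would apply. ∎

Thus a reflection of the network that preserves the dynamics and fixes the measured node always destroys observability. A nontrivial rotation of a ring fixes no node, so it creates no obstruction of this kind. This agrees with the computations in [8].

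## 5 Illustrative Examples

The first two examples show that the original derivation cannot be kept as it stands. The third shows that Theorem 3 is sharp, and the fourth applies it where no eigenfunctions have been computed.

*Example 1 (no repeated eigenvalue).* On $\mathbb R^2$, take

$$
\dot x_1=x_2-x_1,\qquad \dot x_2=x_1-x_2,\qquad y=x_1+x_2 .
$$

This system is symmetric under exchange of the coordinates. The eigenfunctions $x_1+x_2$ and $x_1-x_2$ have eigenvalues $0$ and $-2$. They satisfy (3) and (4) with

$$
v_1=\tfrac12(1,1)^\top,\qquad v_2=\tfrac12(1,-1)^\top,\qquad c_1=1,\qquad c_2=0 .
$$

Each eigenvalue occurs once in this Koopman set. This contradicts [1, Lemma 3] in the form used to prove the main theorem there, namely that some $r_\lambda\ge2$. The proof of that lemma compares coefficients in (4), which gives no information about $\psi_j$ when $c_j=0$.

*Example 2 (one measurement and arbitrary multiplicity).* Fix $m\ge2$ and put $p(s)=s^3+s^5+\dots+s^{2m-1}$. On $\mathbb R^{m+1}$, take

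$$
\dot x_i=x_i\quad(1\le i\le m),\qquad \dot w=\sum_{i=1}^m x_i\,p'(x_i).
$$

Solutions exist for all time, and (6) holds for every permutation of $x_1,\dots,x_m$. The polynomials

$$
\psi_0=w-\sum_{i=1}^m p(x_i),\qquad \psi_{ik}=x_i^{2k-1}\quad(1\le i,k\le m)
$$

are linearly independent eigenfunctions, with eigenvalues $0$ and $2k-1$ respectively. We have

$$
x_i=\psi_{i1},\qquad w=\psi_0+\sum_{i=1}^m\sum_{k=2}^m\psi_{ik},
$$

so (3) holds with every mode nonzero. Each nonzero eigenvalue occurs $m$ times in this Koopman set.

Take the scalar measurement $h=\psi_0+\sum_{k=1}^m\psi_{kk}$. By Theorem 1, the output determines the initial values of

$$
\psi_0,\quad x_1,\quad x_2^3,\quad\dots,\quad x_m^{2m-1}.
$$

Odd powers are injective on $\mathbb R$, so these values determine every $x_i$, and then $w$. The system is therefore observable with $q=1$, although the multiplicity $m$ is arbitrarily large.

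This refutes the necessity assertion of [1, Theorem 1] and the multiplicity bound of [1, Corollary 1]. It also refutes [1, Corollary 3] when its hypothesis is read as state symmetry. If that hypothesis is read as including (7), the corollary is a special case of Theorem 3.

*Example 3 (the conclusion is global).* On $\mathbb R^3$, take the dynamics of [1, Example 2] with a different measurement:

$$
\dot x_1=x_1,\quad \dot x_2=x_2,\quad \dot x_3=4x_3-2x_1^2-2x_2^2,\qquad y=x_1+x_2+x_3 .
$$

The system is symmetric under the exchange $P$ of $x_1$ and $x_2$. Both (3) and (4) hold for the eigenfunctions

$$
x_1,\quad x_2,\quad x_1^2,\quad x_2^2,\quad x_3-x_1^2-x_2^2,
$$

whose eigenvalues are $1,1,2,2,4$. By Theorem 1, two states are indistinguishable exactly when they share the values of $x_1+x_2$, $x_1^2+x_2^2$ and $x_3$. The first two values determine $x_1$ and $x_2$ up to order.

Hence the states indistinguishable from $x$ are precisely $x$ and $Px$, and the system is locally weakly observable. Even under (3) and (4), Theorem 3 cannot be strengthened to a failure of local weak observability.

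*Example 4 (an oscillator ring).* The nanoelectromechanical network of [1, Example 3] has the form

$$
\dot x_i=g(x_i)+\kappa\,(x_{i+1}-2x_i+x_{i-1}),\qquad i\in\mathbb Z/8\mathbb Z .
$$

Here $x_i\in\mathbb C\setminus\{0\}$, the function $g$ is smooth, and $\kappa$ is constant. We regard the state space as an open subset of $\mathbb R^{16}$, with Remark 1 covering solutions of finite lifetime. Every rotation and reflection of the ring satisfies (6).

The measurement $\sum_i\cos(\arg x_i-\arg x_{i+1})$ used in [1] is invariant under rotations, so the network is unobservable by Theorem 3. Measuring the full states of nodes $1$ and $5$ also fails, by Corollary 2, because the reflection $i\mapsto2-i$ fixes both nodes. Neither conclusion requires checking (3) or (4).

## 6 Concluding Remarks

A nontrivial permutation that commutes with the vector field and preserves the measurement maps each trajectory to one with the same output. This proves the main theorem of [1] without its spectral hypotheses. For finite Koopman expansions of the state and the measurement, such a symmetry forces the lifted rank test to fail. That failure need not involve a repeated eigenvalue, and it does not by itself imply unobservability.

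Example 2 depends on eigenfunctions that are powers of one another. It would be useful to identify conditions on a Koopman set under which eigenvalue multiplicity does bound the number of measurements needed.
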